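# Deciding Whether a Context-free Language is Substitutable

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Eyraud (2007) proved that the substitutable context-free languages are learnable from positive data. They had no grammatical characterisation of the class, and left open whether substitutability can be decided even for NTS grammars. We show that the language of any context-free grammar is substitutable if and only if the pairs in a computable finite list are syntactically congruent. It follows that substitutability is decidable in polynomial time for NTS grammars, and decidable for deterministic and Clark-congruential grammars. We then prove that it is decidable for all unambiguous grammars, and undecidable as soon as a string may have two parses. In particular, a decidable set of grammars generates exactly the substitutable context-free languages. Finally, the least substitutable language containing a finite sample can be computed whenever it is context-free, although it is undecidable when this happens.

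**Keywords:** grammatical inference, substitutability, NTS grammars, unambiguous grammars, decision problems

## 1. Introduction

To apply a learning theorem, we need to know whether the target belongs to the class that the theorem covers. This can often be read off a representation, as with the reversible automata of Angluin (1982). The substitutable languages are an exception. They are defined by a closure property that mentions no grammar: for all nonempty $u,v$,

$$lur\in L,\quad lvr\in L,\quad l'ur'\in L\quad\text{imply}\quad l'vr'\in L. \tag{1}$$

Clark and Eyraud (2007) showed that this property makes context-free languages learnable. They also identified a gap in their theory: there was no class of grammars for these languages, and no algorithm for recognising them. The problem is undecidable for arbitrary grammars, but they suggested that NTS grammars might be tractable.

There are two obstacles. Whether two strings share a context is a question about the intersection of context-free languages. Moreover, the congruences that (1) requires need not be generated by any finite set.

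Our main result is that finitely many congruences nevertheless suffice to certify (1). The idea is to examine the parse trees of the three premises. Once the strings have been shortened as far as the grammar allows, the relevant parts of these trees are paths, which a finite transducer can follow. The conclusions of (1) that need checking then form a context-free language, and that language can be checked one production at a time.

We obtain the following classification.

| The language is given by | Substitutability is |
|---|---|
| an NTS grammar | decidable in polynomial time (Theorem 13) |
| a deterministic pushdown automaton or a Clark-congruential grammar | decidable (Corollary 12) |
| an unambiguous grammar | decidable (Theorem 17) |
| a grammar with at most two parses per string | undecidable (Theorem 18) |

## 2. Definitions

We write $\lambda$ for the empty string and $u^R$ for the reversal of $u$. The order $\prec$ compares strings by length and then lexicographically. All languages to be tested are subsets of $\Sigma^+$. A *context* of $u$ in $L$ is a pair $(l,r)$ with $lur\in L$, and $Sub(L)$ is the set of nonempty strings that have a context. We write $u\doteq_L v$ if $u$ and $v$ have a context in common. We write $u\equiv_L v$, and call them *congruent*, if they have exactly the same contexts. The subscript is usually omitted.

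**Definition 1 (Substitutable language)** *A language $L$ is substitutable if $u\doteq_L v$ implies $u\equiv_L v$ for all nonempty $u,v$.*

This is equivalent to (1). The restriction to nonempty strings makes $a^+$ substitutable, as it is for Clark and Eyraud.

Unless stated otherwise, grammars are context-free and have no empty right hand sides or useless symbols. We ignore the empty language, which is substitutable. We write $\mathcal L(N)$ for the set of terminal strings derived from $N$, and $w(\alpha)$ for the $\prec$-least terminal string derived from $\alpha$. Thus $w(\alpha\beta)=w(\alpha)w(\beta)$. The *thickness* of a grammar is the largest value of $|w(N)|$.

**Definition 2 (Sound grammar)** *A grammar is sound for $L$ if $w(N)\equiv_L w(\alpha)$ for each of its productions $N\to\alpha$.*

The grammar in this definition need not generate $L$.

**Lemma 3**

(a) *If a grammar is sound for $L$, then every string of $\mathcal L(N)$ is congruent to $w(N)$, for every non-terminal $N$.*

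(b) *If $L$ is substitutable, and for each $N$ the strings of $\mathcal L(N)$ have a common context in $L$, then the grammar is sound for $L$.*

**Proof** For (a), use induction on derivations. If $z=z_1\cdots z_p$ is derived through $N\to X_1\cdots X_p$, then $z\equiv w(X_1)\cdots w(X_p)\equiv w(N)$. For (b), both $w(N)$ and $w(\alpha)$ are nonempty members of $\mathcal L(N)$. ■

### 2.1 Results Used

A *transducer* is a finite automaton whose edges are labelled by pairs of strings. The relations they accept are closed under union, concatenation, composition, exchange of components, reversal of both components, and restriction to $\Sigma^+\times\Sigma^+$. The standard constructions take polynomial time (Berstel, 1979).

If a transducer accepts a set of pairs $(x^R,z)$, the corresponding strings $xz$ have a linear grammar of proportional size. An edge from $p$ to $q$ labelled $(s,t)$ gives the production $Z_q\to s^RZ_pt$, and an initial state gives an empty production. By reversal, the same holds for a set of pairs $(x,z^R)$.

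We abbreviate deterministic pushdown automaton to DPDA. A grammar is *Clark-congruential* if it is sound for its own language. We use four published results.

- **(R1)** Equivalence of deterministic two-tape finite automata is decidable in polynomial time (Friedman and Greibach, 1982).
- **(R2)** Given $u,v$ and either a DPDA or a Clark-congruential grammar for $L$, it is decidable whether $u\equiv_L v$ (Kanazawa and Kappé, 2018, Theorem 12 and the proof of Theorem 16). The DPDA case rests on Sénizergues (2001).
- **(R3)** Given unambiguous grammars with $\mathcal L(G_1)\subseteq\mathcal L(G_2)$, it is decidable whether the two languages are equal (Semenov, 1973; Salomaa and Soittola, 1978).
- **(R4)** The LR(1) grammars, with empty productions allowed, form a decidable set of unambiguous grammars. They can be effectively converted to and from DPDAs (Knuth, 1965).

## 3. Algorithm

Let $G$ be a grammar in Chomsky normal form with start symbol $S$, $n$ non-terminals and thickness $\tau$, and let $L=\mathcal L(G)$. For each non-terminal $A$, fix terminal strings $l_A,r_A$ of least total length with $S\overset*\Rightarrow l_AAr_A$.

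We construct two auxiliary grammars, $H$ and $K$. The test is that both are sound for $L$.

### 3.1 Constructing the Quotient Grammar

For a non-terminal $A$ of $G$ and strings $s,t$, introduce a symbol $A[s,t]$ whenever the set

$$\{z\in\Sigma^+ : szt\in\mathcal L(A)\} \tag{2}$$

is nonempty. Give these symbols the productions

$$\begin{aligned}
A[s,t]&\to a &&\text{if } a\in\Sigma \text{ and } sat\in\mathcal L(A),\\
A[s,t]&\to B[s_2,\lambda]\;C[\lambda,t_2] &&\text{if } s=s_1s_2,\ t=t_2t_1 \text{ and } A\overset*\Rightarrow_G s_1BCt_1 .
\end{aligned}$$

We identify $A[\lambda,\lambda]$ with $A$, which has the same productions.

**Lemma 4** *The language of $A[s,t]$ is the set (2), and its least string has length $O(n\tau(|s|+|t|+1))$.*

**Proof** By induction on derivations, every derived string belongs to (2). For the converse, use induction on $|z|$. Single letters are immediate. If $|z|\ge2$, take the lowest node covering $z$ in a parse of $szt$ from $A$. Its children $B,C$ each cover a nonempty part of $z$, which gives a production of the second kind.

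In a derivation of a shortest string, no non-terminal repeats along a branch. The leftmost and rightmost branches therefore have $O(n(|s|+|t|+1))$ nodes. Each subtree hanging from them is rooted at a non-terminal of $G$, and so contributes at most $\tau$ letters. ■

Let $F$ consist of all substrings, including $\lambda$, of the strings

$$l_A\,w(C[s,\lambda])\qquad\text{and}\qquad w(C[\lambda,t])\,r_A ,$$

where $A,C$ are non-terminals of $G$, $s$ is a suffix of $l_A$, and $t$ is a prefix of $r_A$. In particular, $F$ contains $l_A$, $r_A$, $l_Aw(C)$ and $w(C)r_A$.

The *quotient grammar* $H$ consists of the symbols $A[s,t]$ with $s,t\in F$, together with their productions. It contains $G$. It needs no start symbol, and we retain all of its non-terminals.

**Definition 5 (Irreducible string)** *A string is irreducible if it has no substring in $\mathcal L(N)\setminus\{w(N)\}$, for any non-terminal $N$ of $H$.*

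Substrings of irreducible strings are irreducible.

### 3.2 Constructing the Test

For the non-terminals $N$ of $H$, let $P_N$ be the least relations satisfying these conditions:

- $(\lambda,w(N))$ and $(w(N),\lambda)$ belong to $P_N$;
- if $N\to DM$ and $(x,z)\in P_M$, then $(w(D)x,z)\in P_N$;
- if $N\to MD$ and $(x,z)\in P_M$, then $(x,zw(D))\in P_N$.

These clauses describe a transducer for $\{(x^R,z):(x,z)\in P_N\}$, with one initial state and one state per non-terminal. Reversing it gives a transducer for $\{(x,z^R):(x,z)\in P_N\}$.

**Lemma 6** *If $(x,z)\in P_N$, then $xz\in\mathcal L(N)$. The converse holds when $x$ and $z$ are irreducible.*

**Proof** The first claim follows from the clauses. For the converse, use induction on $|xz|$. If one string is empty, the other equals $w(N)$. Otherwise a derivation begins with some $N\to N'N''$. Either the yield of $N'$ is a prefix of $x$, or the yield of $N''$ is a suffix of $z$. By irreducibility, that yield is the least string of its non-terminal. Apply the induction hypothesis to the other child. ■

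Call a quadruple $(N_1,N_2,M_1,M_2)$ of non-terminals of $H$ *matched* if, for some non-terminal $A$ of $G$,

$$l_A\,w(N_1N_2)\,r_A\in L\qquad\text{and}\qquad l_A\,w(M_1M_2)\,r_A\in L. \tag{3}$$

Let $\rho$ be the set of pairs $(u_1u_2,\,v_1v_2)\in\Sigma^+\times\Sigma^+$ such that, for some matched quadruple and some $x,y$,

$$(x,u_1)\in P_{N_1},\quad (x,v_1)\in P_{M_1},\quad (u_2,y)\in P_{N_2},\quad (v_2,y)\in P_{M_2}. \tag{4}$$

For a fixed quadruple, we obtain the pairs $(u_1,v_1)$ by composing two transducers along $x^R$, and the pairs $(u_2,v_2)$ by composing two along $y^R$. Hence $\rho$ is accepted by a transducer $T$. We subdivide its edges so that each reads at most one letter.

For a state $q$ of $T$, let $\rho^-_q$ be the set of labels of paths from an initial state to $q$. Let $\rho^+_q$ be the set of labels of paths from $q$ to a final state. For non-terminals $C,D$ of $G$, define

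$$\begin{aligned}
X_{C,q}&=\{x'v' : (x',u')\in P_C \text{ and } (u',v')\in\rho^-_q \text{ for some } u'\},\\
Y_{q,D}&=\{v''y' : (u'',y')\in P_D \text{ and } (u'',v'')\in\rho^+_q \text{ for some } u''\}.
\end{aligned}$$

Composition gives transducers for the pairs $(x'^R,v')$ and $(v'',y'^R)$, so both languages are linear. Finally, put

$$\Phi=\{w(S)\}\ \cup\bigcup_{B\to CD\text{ in }G}\ \bigcup_q\ l_B\,X_{C,q}\,Y_{q,D}\,r_B .$$

Since $\rho\subseteq\Sigma^+\times\Sigma^+$, the language $\Phi$ does not contain $\lambda$. Let $K$ be the grammar given by this expression, after empty productions and useless symbols have been eliminated.

**Algorithm 1: Computing the test pairs**

> **Data:** A grammar $G$ in Chomsky normal form
>
> **Result:** A finite set $E(G)$ of pairs of nonempty strings
>
> 1. Compute $F$ and the quotient grammar $H$.
> 2. Find the matched quadruples by parsing the strings in (3).
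> 3. Construct the transducer $T$ and the grammar $K$.
> 4. Output $(w(N),w(\alpha))$ for each production $N\to\alpha$ of $H$ or $K$.

### 3.3 Example

The following language is adapted from an example of Clark (2013):

$$L=\{c^i1a^i2:i\ge0\}\cup\{c^i3b^i4:i\ge0\}.$$

It is substitutable, and is generated by $S\to A2\mid B4$, $A\to cAa\mid1$ and $B\to cBb\mid3$.

For each $i$ we have $1a^i2\equiv3b^i4$. No finite set of congruent pairs generates all these identities. Indeed, replacing substrings of length less than $i+2$ by congruent strings takes $1a^i2$ only to strings $c^j1a^{i+j}2$.

The relation $\rho$ contains the whole family. In (4), take $x=c^i$, $y=\lambda$, $u_1=1a^i$, $u_2=2$, $v_1=3b^i$ and $v_2=4$. The finitely many productions of $K$ then check the effect of all these substitutions on sentences.

### 3.4 Polynomial Time

We have $|l_Ar_A|\le n\tau$. By Lemma 4, the set $F$ and the least strings of $H$ have total length polynomial in $|G|$ and $\tau$. The productions of $H$ and the matched quadruples are found by polynomially many parses.

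The transducer constructions are nested to constant depth, so $T$ and $K$ have polynomial size. Before empty productions are eliminated, each production of $K$ contains at most two non-terminals, so the elimination costs only a constant factor. All productions of $K$ except those of its start symbol are linear. Its least strings therefore have polynomial length too.

A least string always has a derivation with no repeated non-terminal on a branch. We can thus compute the least strings by making one pass over the productions per non-terminal, discarding candidates that exceed the length bound. Hence Algorithm 1 runs in time polynomial in $|G|$ and $\tau$.

## 4. Proof

We can now state the main theorem.

**Theorem 7** *For every grammar $G$ in Chomsky normal form, $L=\mathcal L(G)$ is substitutable if and only if $u\equiv_L v$ for all $(u,v)\in E(G)$. The set $E(G)$ is computable in time polynomial in the size and thickness of $G$.*

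The time bound has been established. The condition on $E(G)$ says exactly that $H$ and $K$ are sound for $L$. We prove the two directions in turn.

### 4.1 Proof that the Test is Not Too Strict

**Lemma 8** *If $L$ is substitutable, then $H$ and $K$ are sound for $L$.*

**Proof** All strings derived from $A[s,t]$ have the context $(l_As,\,tr_A)$. So $H$ is sound by Lemma 3(b).

Let $(u,v)\in\rho$, with witnesses as in (3) and (4). Lemmas 6 and 3(a) give $xuy\equiv w(N_1N_2)$ and $xvy\equiv w(M_1M_2)$. Thus $u$ and $v$ share the context $(l_Ax,\,yr_A)$, and so $u\equiv v$.

Any string of $\Phi$ other than $w(S)$ has the form $l_Bx'v'v''y'r_B$, where

$$B\to CD,\qquad x'u'\in\mathcal L(C),\qquad u''y'\in\mathcal L(D),\qquad (u'u'',v'v'')\in\rho .$$

Here $l_Bx'u'u''y'r_B\in L$ and $u'u''\equiv v'v''$. Hence $\Phi\subseteq L$. Since $K$ has no useless symbols, Lemma 3(b) shows that it is sound. ■

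### 4.2 Proof that the Test is Strict Enough

Throughout this subsection, $H$ and $K$ are sound for $L$. Lemma 3(a) has three immediate consequences.

(i) If $s,t\in F$, all nonempty strings with context $(s,t)$ are congruent, since they belong to $\mathcal L(S[s,t])$.

(ii) We have $\Phi\subseteq L$, since all strings of $\Phi$ are congruent to $w(S)$.

(iii) Every nonempty string is congruent to a nonempty irreducible string that is no longer. Indeed, replacing a substring in $\mathcal L(N)\setminus\{w(N)\}$ by $w(N)$ preserves the congruence class and decreases the string in $\prec$.

We first show that a context generated by $G$ around a non-terminal admits only one congruence class, however long that context is.

**Lemma 9** *If $S\overset*\Rightarrow_G lAr$ with $l,r\in\Sigma^*$, and $lzr\in L$ with $z\ne\lambda$, then $z\equiv w(A)$.*

**Proof** Use induction on the depth of $A$ in the derivation. At depth zero, $z\in\mathcal L(S)$, and Lemma 3(a) applies.

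Otherwise, suppose that $A$ is introduced by $B\to DA$; the case $B\to AD$ is symmetric. Then $l=l_0d$, where $d\in\mathcal L(D)$ and $S\overset*\Rightarrow l_0Br$. The induction hypothesis gives $dz\equiv w(B)$, so $w(D)z\equiv w(B)$. Thus $z$ has the context $(l_Bw(D),r_B)$. So does $w(A)$, and (i) gives $z\equiv w(A)$. ■

Next we show that the transducer contains every irreducible pair that could violate substitutability.

**Lemma 10** *Let $u,v$ be nonempty irreducible strings with $u\doteq v$ and $u\not\equiv v$. Then $(u,v)\in\rho$ and $|u|\ge2$.*

**Proof** Call $(x,y)$ a *frame* if $xuy\equiv xvy\equiv w(A)$ for some non-terminal $A$ of $G$. A common context of $u$ and $v$ is a frame, with $A=S$. Choose a frame $(x,y)$, with its non-terminal $A$, so that $|x|+|y|$ is least. By (iii), we may take $x$ and $y$ irreducible. Since $u\not\equiv v$, we have $|x|+|y|>0$.

Both $l_Axuyr_A$ and $l_Axvyr_A$ belong to $L$. In a $G$-parse of the first, take the lowest non-terminal node covering the displayed occurrence of $u$. Let its label be $B$ and its yield $x_0uy_0$. Lemma 9, applied to the context of this node, gives

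$$x_0uy_0\equiv w(B)\equiv x_0vy_0 .$$

So $(x_0,y_0)$ is a frame, and

$$|x_0|+|y_0|\ge|x|+|y|>0. \tag{5}$$

The yield has at least two letters, so the node has two children $C,D$. Because it is the lowest node covering $u$, we have $u=u_1u_2$ with both parts nonempty, $x_0u_1\in\mathcal L(C)$ and $u_2y_0\in\mathcal L(D)$.

By (5), either $|x_0|\ge|x|$ or $|y_0|\ge|y|$. In the first case, $x_0=sx$ for a suffix $s$ of $l_A$. Hence $xu_1\in\mathcal L(N_1)$ for $N_1=C[s,\lambda]$. Replacing $xu_1$ by $w(N_1)$ shows that $l_Aw(N_1)u_2yr_A\in L$. Hence $u_2y\in\mathcal L(N_2)$ for $N_2=S[l_Aw(N_1),r_A]$. Both symbols belong to $H$ by the definition of $F$. The second case is symmetric.

In either case, we have non-terminals of $H$ with

$$xu_1\in\mathcal L(N_1),\qquad u_2y\in\mathcal L(N_2),\qquad l_Aw(N_1N_2)r_A\in L .$$

Apply the same argument to $v$, keeping $x$, $y$ and $A$ fixed. It gives $v=v_1v_2$ and non-terminals $M_1,M_2$ with the corresponding properties. The quadruple is matched. All the strings $x,y,u_1,u_2,v_1,v_2$ are irreducible, so Lemma 6 gives (4). ■

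**Lemma 11** *$L$ is substitutable.*

**Proof** Suppose not. Then there are nonempty $u\doteq v$ and strings $l,r$ with $lur\in L$ and $lvr\notin L$. By (iii), we may take all four strings irreducible. Lemma 10 gives $(u,v)\in\rho$ and $|u|\ge2$.

In a $G$-parse of $lur$, the lowest node covering $u$ uses a production $B\to CD$. Thus $u=u'u''$, with $x'u'\in\mathcal L(C)$ and $u''y'\in\mathcal L(D)$, where $x'$ is a suffix of $l$ and $y'$ is a prefix of $r$. By Lemma 6, $(x',u')\in P_C$ and $(u'',y')\in P_D$.

An accepting path of $T$ for $(u,v)$ visits a state $q$ at which it has read exactly $u'$ in its first component. This divides $v$ as $v'v''$, with $x'v'\in X_{C,q}$ and $v''y'\in Y_{q,D}$. Therefore

$$l_Bx'vy'r_B\in\Phi\subseteq L .$$

Lemma 9 now gives $x'vy'\equiv w(B)\equiv x'uy'$. Since $lur\in L$, we get $lvr\in L$, a contradiction. ■

Lemmas 8 and 11 prove Theorem 7. Combining it with (R2) gives our first decision procedure.

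**Corollary 12** *Substitutability is decidable for languages given by DPDAs or by Clark-congruential grammars.*

## 5. NTS Grammars

A grammar is *NTS* if $N\overset*\Rightarrow\beta$ and $M\overset*\Rightarrow\alpha\beta\gamma$ imply $M\overset*\Rightarrow\alpha N\gamma$, for all strings $\alpha,\beta,\gamma$ of grammar symbols. Its set of sentential forms is then closed under applying productions in either direction.

**Theorem 13** *Given an NTS grammar, one can decide whether its language is substitutable in time polynomial in the size of the grammar.*

The thickness may be exponential, so we first pass to sentential forms. We then give a polynomial test for congruence.

### 5.1 Removing the Dependence on Thickness

Let $L$ be the language of the grammar and $\hat L$ its set of sentential forms. Symbols linked by a production with a right hand side of length one are congruent for $\hat L$. Take the equivalence relation generated by these links, and let $\Gamma$ be a set of representatives that includes $S$. Put $L'=\hat L\cap\Gamma^+$.

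Discard those productions, and replace each symbol in the others by its representative. Every right hand side now has length at least two. The language $L'$ is the set of all strings derivable from $S$ by the new productions, and it is closed under their reverse application.

By (1), inverse images under nonerasing morphisms preserve substitutability. Both $L$ and $L'$ are inverse images of $\hat L$ under inclusions of alphabets. Conversely, $\hat L$ is the inverse image of $L$ under $X\mapsto w(X)$, and of $L'$ under the map to representatives. Hence $L$ is substitutable if and only if $L'$ is.

To generate $L'$ over the terminal alphabet $\Gamma$, make a non-terminal copy $\tilde X$ of each symbol, add $\tilde X\to X$, and binarise the copied productions. The resulting grammar $G'$ has thickness at most the length of the longest original right hand side. Thus $E(G')$ is computable in polynomial time.

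### 5.2 Testing Congruence

**Lemma 14** *Given $u,v\in\Gamma^+$ and the productions above, one can decide $u\equiv_{L'}v$ in polynomial time.*

**Proof** A *handle* is an occurrence of a right hand side. Replacing a handle by its left hand side shortens a string and preserves its congruence class. We may therefore assume that $u$ and $v$ are handle-free. They are then congruent if and only if $C_u=C_v$, where

$$C_u=\{(l^R,r): l,r\text{ are handle-free and } lur\in L'\}.$$

By (R1), it suffices to construct a deterministic two-tape automaton for $C_u$ in polynomial time.

The automaton simulates the replacement of handles in $lur$. The current string always has the form $l_0Xu_0Yr_0$, where $l_0$ is a prefix of $l$, $u_0$ is a substring of $u$, $r_0$ is a suffix of $r$, and $X,Y\in\Gamma\cup\{\lambda\}$. To see this, note that no handle lies within $l_0$, $u_0$ or $r_0$. A handle must therefore contain $X$ or $Y$, or straddle the position of one that is empty. Replacing it preserves the form.

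The finite control stores $Xu_0Y$, a suffix $x$ of $l_0$, and a prefix $y$ of $r_0$. The rest of $l_0$ and $r_0$ is unread. While $x$ is empty or is a substring of a right hand side, the automaton extends $x$ by one letter, unless its tape is exhausted. It then does the same for $y$.

At this point every handle of the current string lies within $xXu_0Yy$. If there is one, the automaton replaces the first in some fixed order and repeats. If there is none, it accepts exactly when the current string is $S$. This is correct because $S$ is the only handle-free member of $L'$.

Apart from its outermost letter, each of $x,y$ is a substring of a right hand side. There are also only polynomially many strings $Xu_0Y$, so the number of states is polynomial. Moves that read nothing shorten the stored string and can be eliminated. Finally, pattern-matching automata of polynomial size check that the two tapes represent handle-free strings. ■

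Applying Lemma 14 to each pair in $E(G')$ proves Theorem 13.

## 6. Unambiguous Grammars

We have no general congruence test for unambiguous grammars. Instead, we search for a DPDA whose language passes Corollary 12, and compare that language with the given one by counting.

### 6.1 Existence of a Certificate

Let $L$ be substitutable, with $G$, $n$ and $\tau$ as in Section 3. For $z\in Sub(L)$, let $\bar z$ be the least nonempty string congruent to $z$. Call $z$ *geodesic* if $|z|=|\bar z|$, and *small* if $|\bar z|\le2\tau$. Nonempty substrings of geodesic strings are geodesic. By Lemma 3, every string derived from a non-terminal is congruent to one of length at most $\tau$.

**Lemma 15** *There is an $m>2\tau$ with the following property. If $gh$ is geodesic, $|g|=|h|=m$, and $ghy$ is small, then $hy'$ is small for some prefix $y'$ of $y$.*

**Proof** The small strings form finitely many congruence classes. So there is a $c\ge1$ such that each has a context $(l,r)$ with $|l|,|r|\le c$. Choose $d$ greater than all the lengths $|w(D[s,\lambda])|$ with $|s|\le c$. In particular, $d>\tau$. Put $m=d(nc+1)$.

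Parse $lghyr$, for such a context of $ghy$, and consider the path from the last letter of $h$ to the root. Mark each position of $gh$ at which the yield of a node on this path begins. The last position is marked.

The stretch from one marked position up to the next is the yield of a left sibling of the path. It is geodesic, so it has length at most $\tau$. The prefix before the first mark is either empty or belongs to some $\mathcal L(D[s,\lambda])$, with $s$ a suffix of $l$. The strings of that language are all congruent, so this prefix has length less than $d$. Consequently $g$ contains at least $nc+1$ marks, and one of the first $\tau$ positions of $h$ is marked.

Take a node of the path beginning at that position of $h$, and let its label be $A$. If it ends within $hy$, its yield is $h_2y'$, where $h=h_1h_2$ and $|h_1|<\tau$. Then $hy'\equiv h_1w(A)$ is small, as required.

Otherwise this node and all its ancestors end within $r$. Among the nodes beginning at the marks of $g$, two with different beginnings must then have the same label and the same end. Write their yields as $xaz$ and $az$, where $x\ne\lambda$, $a$ is a letter, and $xa$ is a substring of $g$. Then $xa\doteq a$, so $xa\equiv a$. This contradicts the fact that $g$ is geodesic. ■

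**Lemma 16** *Some DPDA accepts $L$.*

**Proof** The machine has a stack of strings of length $m$, and a register $t$ in its finite control. Both start empty. On reading a letter $a$, it performs the following step.

1. Replace $t$ by $\overline{ta}$.
2. While $|t|\le2\tau$ and the stack is nonempty, pop a string $g$ and replace $t$ by $\overline{gt}$.
3. If $|t|=2m$, write $t=gh$ with $|g|=|h|=m$, push $g$, and replace $t$ by $h$.

It rejects if a string to be normalised is outside $Sub(L)$. It accepts when the stack is empty and $t\in L$. Only strings of length at most $2m$ are examined, so a finite table suffices.

If the stack is $g_1,\dots,g_j$ from the bottom, then $g_1\cdots g_jt$ is congruent to the input read so far. Thus every accepted string belongs to $L$, and no string of $L$ is rejected during normalisation. After each step, either the stack is empty or $t$ is not small.

Every string of $L$ is small. It therefore remains to show that $g_i\cdots g_jt$ is never small at the end of a step, for any $1\le i\le j$. Suppose otherwise, and choose an instance in the run with $i$ largest.

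Let $h$ be the register just after this occurrence of $g_i$ was pushed, and let $y$ be the input read since. Then $g_ih$ is geodesic and $g_ihy$ is small. By Lemma 15, $hy'$ is small for some prefix $y'$ of $y$. When $y'$ had been processed, $g_i$ was still on the stack, and everything above it, including the register, had a product congruent to $hy'$.

If $g_i$ was then on top, the register was small with a nonempty stack, which is impossible. Otherwise we have an instance with index $i+1$, contrary to the choice of $i$. ■

### 6.2 The Boundary of Decidability

**Theorem 17** *Given an unambiguous grammar $G$, it is decidable whether $\mathcal L(G)$ is substitutable.*

**Proof** Run two searches in parallel. The first enumerates strings and looks for a violation of (1). It succeeds exactly when $\mathcal L(G)$ is not substitutable.

The second enumerates DPDAs $M$ with $\mathcal L(M)\subseteq\Sigma^+$, and applies the following tests in order.

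1. Test whether $\mathcal L(M)$ is substitutable, using Corollary 12.
2. Test whether $w(S)\in\mathcal L(M)$ and $G$ is sound for $\mathcal L(M)$, using (R2). If so, Lemma 3(a) gives $\mathcal L(G)\subseteq\mathcal L(M)$.
3. Test whether this inclusion is an equality, using (R4) and (R3).

If some $M$ passes, then $\mathcal L(G)$ is substitutable. Conversely, if $\mathcal L(G)$ is substitutable, Lemma 16 supplies a machine that passes, with Lemma 3(b) justifying the second test. Exactly one search therefore succeeds. ■

**Theorem 18** *Substitutability is undecidable for grammars in which every string has at most two parse trees.*

**Proof** The usual encoding of Post's correspondence problem gives deterministic languages $L_1,L_2$ for which emptiness of $L_1\cap L_2$ is undecidable. We may assume that their strings have length at least three. Let

$$L=(\Sigma^+\setminus L_1)\cup(\Sigma^+\setminus L_2).$$

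Both parts are effectively deterministic, so we can construct a grammar for $L$ with at most two parses per string.

If $L_1\cap L_2=\emptyset$, then $L=\Sigma^+$, which is substitutable. Conversely, suppose that $L$ is substitutable. It contains all strings of length one or two, so $ab\equiv a$ for all letters $a,b$. Every nonempty string is then congruent to a letter. Hence $L=\Sigma^+$ and $L_1\cap L_2=\emptyset$. ■

### 6.3 Consequences for Learning

Corollary 12, Lemma 16 and (R4) give a class of representations for the substitutable languages.

**Corollary 19** *The LR(1) grammars with substitutable languages form a decidable set, and they generate exactly the substitutable context-free languages.*

For a finite sample $D\subseteq\Sigma^+$, let $\mathrm{cl}(D)$ be its closure under (1). This is the least substitutable language containing $D$, so it is exactly what a learner can deduce from $D$ by substitutability.

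**Corollary 20** *There is a procedure that, given $D$, halts exactly when $\mathrm{cl}(D)$ is context-free, and then returns a grammar for it. Whether $\mathrm{cl}(D)$ is context-free is undecidable.*

**Proof** By Corollary 19, we can enumerate grammars $G$ in Chomsky normal form that generate exactly the substitutable context-free languages. For each, let $CS(G)$ be the finite set of strings $l_Aw(\alpha)r_A$, where $A\to\alpha$ is a production.

This set includes $w(S)$ and each $l_Aw(A)r_A$. Thus $G$ is sound for any substitutable language containing $CS(G)$, and by Lemma 3(a) that language contains $\mathcal L(G)$. Consequently,

$$\mathrm{cl}(D)=\mathcal L(G)\quad\text{if and only if}\quad D\subseteq\mathcal L(G)\ \text{ and }\ CS(G)\subseteq\mathrm{cl}(D).$$

Since $\mathrm{cl}(D)$ is recursively enumerable, we can search for such a $G$.

For undecidability, take a finite group presentation, over an alphabet closed under formal inverses. Let $D$ consist of the nonempty relators and all strings $aa^{-1}$ and $aa^{-1}bb^{-1}$. The language $W$ of nonempty strings representing the identity is substitutable and contains $D$.

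In $\mathrm{cl}(D)$, all members of $D$ are congruent to a fixed string $e=aa^{-1}$. Comparing $ebb^{-1}$ with $bb^{-1}$ gives $eb\equiv b$, and comparing $b^{-1}be$ with $b^{-1}b$ gives $be\equiv b$. Inserting or deleting a relator or a cancelling pair therefore preserves the congruence class, provided the string stays nonempty. For $z\in W$, this gives $z\equiv ez\equiv e$. Hence $\mathrm{cl}(D)=W$.

The language $W$ is context-free exactly when the group is virtually free (Muller and Schupp, 1983; Dunwoody, 1985). Virtual freeness is a Markov property, so it cannot be decided from a finite presentation (Rabin, 1958). ■

## 7. Discussion

Theorem 7 locates the undecidability of substitutability. The quantification over all pairs with a common context can be removed for every context-free grammar. What remains is the problem of deciding congruence for finitely many given pairs.

### 7.1 Related Work

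The question, the least strings $w(N)$ and the characteristic set $CS(G)$ come from Clark and Eyraud (2007). The closest work on decision problems is that of Kanazawa and Kappé (2018). They decide congruence and equivalence for Clark-congruential grammars, and decide whether a deterministic grammar is Clark-congruential. Our Lemma 3(a) is the argument of their Lemma 14. Congruentiality is necessary for substitutability but is not sufficient, as $S\to aSb\mid ab$ shows. The grammars $H$ and $K$ supply the missing conditions.

Testing congruence by reducing irreducible contexts outwards from a fixed string follows Sénizergues (1985), Autebert and Boasson (1992), and Kanazawa and Kappé. Lemma 14 uses their method, with buffers chosen to keep the automaton polynomial. The comparison of unambiguous languages by counting is due to Semenov (1973). Section 6.1 is an auxiliary step, inspired by the use of parse trees to separate Cayley graphs in Muller and Schupp (1983). Theorem 18 is a standard reduction, included to show where Theorem 17 stops.

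Substitutability is a cancellation property of the syntactic semigroup. Narendran and Ó'Dúnlaing (1989) decide cancellativity for monoids given by finite confluent monadic rewriting systems. That result does not apply here, since the syntactic congruence need not be finitely generated, even for the NTS grammar of Section 3.3.

### 7.2 Limitations

We have not settled Clark and Eyraud's separate conjecture that every substitutable context-free language is NTS, and none of our proofs assumes it. The characterisation in Corollary 19 is given by a decision procedure and does not prescribe a shape for the productions. We claim no complexity bound for Theorem 17, and the polynomial in Theorem 13 has high degree.
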